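# How Many Covariate Bins Identify a Multistate Transition Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The amortized procedure AIM infers the parameters of a multistate transition model from transition counts within median-split covariate strata. Its theory assumes that covariates are constant within each stratum. We ask how finely continuous covariates must be binned for the counts to identify the model under every known covariate density. For acyclic models with at least two covariates, we show that median splits suffice if and only if no state has competing exits. If some state has two exits, then for every finite visit schedule there is a smooth positive covariate density under which two parameter values give the same joint law of stratum and panel trajectory. If pathways do not rejoin and each state has at most $m$ exits, then $m+1$ bins per covariate suffice, for any cut points, any number of covariates and a single follow-up visit. Binary branching trees therefore need exactly three bins. With two follow-up visits, every acyclic graph has a finite sufficient number of bins. With one, the number needed for $m$ competing risks can grow at least as fast as $m^{1/3}$. The positive results yield consistency of the summary posterior with continuous covariates.

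## 1 Introduction

Continuous time multistate models describe disease histories through transition intensities, usually taken to be log-linear in covariates (Kalbfleisch and Lawless, 1985; Jackson, 2011). Zhu and Zhang (2026) introduced AIM, which trains a neural posterior on simulated panels and reuses it across datasets. To give the network an input of fixed dimension, AIM splits each covariate at its median and tabulates transitions within the resulting strata.

Zhu and Zhang prove identifiability and posterior consistency when all members of a stratum have the same covariate value. Their simulations, however, use normally distributed covariates. A stratum is then a mixture of Markov chains and has no single generator to recover. Whether its transition tables determine the regression coefficients is a separate question. The answer matters because simulation-based inference needs an injective population summary (Frazier et al., 2018).

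Work on grouping covariates has emphasized efficiency loss and residual confounding (Cox, 1957; Royston et al., 2006). Interval-valued regressors with unknown distribution generally give only partial identification (Manski and Tamer, 2002; Magnac and Maurin, 2008). Closest to our setting, Chan et al. (2024) obtain point identification from a known regressor distribution, working mainly with linear models. Whitaker et al. (2019) fit logistic models to aggregated covariates, and Heckman and Honoré (1989) identify competing risks models from covariates observed exactly. We know of no earlier result relating the necessary number of bins to the transition graph.

We establish such a relation. Median splits are adequate for every covariate density precisely when the graph does not branch. At a branch, knowing the covariate density and the whole panel trajectory need not be enough. When pathways do not rejoin, one cut point for each exit of the most branched state restores identifiability in every dimension.

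Section 2 defines the problem and Section 3 gives the results. Section 4 applies them to the AIM models, and Section 5 discusses what remains open.

## 2 Method

### 2.1 Continuous time multistate model

Let $X(t)\in\{1,\ldots,S\}$ have an acyclic set of allowed transitions $\mathcal E$. Given $Z=z\in\mathbb R^p$, the process is Markov with generator $Q(z;\theta)$, where

$$
q_{rs}(z;\theta)=e^{\eta_{rs}(z)},\qquad \eta_{rs}(z)=\beta_{rs,0}+z^\top\beta_{rs},\qquad (r,s)\in\mathcal E .
$$

The parameter $\theta\in\mathbb R^{|\mathcal E|(p+1)}$ collects all coefficients. The initial distribution $\nu$ is fixed and does not depend on $Z$, and every state is reachable from its support. Independent subjects are seen at times $0=t_0<t_1<\cdots<t_T$. Write $P_k(z;\theta)=\exp\{(t_k-t_{k-1})Q(z;\theta)\}$, and let $\pi_r(t;z,\theta)$ be the probability of occupying state $r$ at time $t$.

Let $m$ be the largest number of exits from a state. We say that *pathways do not rejoin* if there is at most one directed path between any two states. Progressive chains, competing risks models and branching trees have this property.

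### 2.2 Stratified summary statistics

A *$K$-grid* places $K-1$ distinct, fixed cut points on each covariate axis. Its $K^p$ boxes $C_g$ are the strata. Median splits give a 2-grid and tertile splits give a 3-grid. A covariate law $\mu$ is *admissible* if it has a density and gives every stratum positive probability. We treat $\mu$ as known, since it is part of the simulator.

The AIM summary $S_N$ of $N$ subjects contains the stratum proportions and the within-stratum transition and occupancy proportions. Its limit $S^*(\theta)$ is determined by the masses $\mu(C_g)$ and

$$
\widetilde p_{rs}^{(k,g)}(\theta)=E\big[\pi_r(t_{k-1};Z,\theta)\{P_k(Z;\theta)\}_{rs}\mid Z\in C_g\big].
$$

These averages generally do not come from any generator. For example, with one exit and a nonzero slope, Jensen's inequality gives $E(e^{-2tq}\mid C_g)>\{E(e^{-tq}\mid C_g)\}^2$.

For a given graph, $\nu$, $p$ and schedule, we say that *$K$ bins suffice* if $S^*$ is injective for every $K$-grid and every admissible $\mu$. Let $K^*$ be the least such $K\ge2$. Any larger number also suffices, because strata can be merged.

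Our negative results use the following construction. Finitely many vectors *positively span* $\mathbb R^n$ if their nonnegative combinations fill $\mathbb R^n$. Equivalently, every nonzero linear functional is negative on one of them. This property survives small perturbations of the vectors.

**Lemma 1 (Balancing).** *Let $\Phi$ be a bounded, continuously differentiable, $\mathbb R^n$-valued function of the log intensities. Fix a $K$-grid and vectors $\eta,\delta$ of affine functions of $z$, and put*

$$
D\Phi(z)=\frac{d}{d\varepsilon}\Phi\{\eta(z)+\varepsilon\delta(z)\}\Big|_{\varepsilon=0}.
$$

*Suppose that, for every $c\ne0$, the function $c^\top D\Phi$ takes a negative value in the interior of every stratum. Then, for each sufficiently small $\varepsilon>0$, there is a smooth positive density with Gaussian tails under which all strata have equal mass and*

$$
E\big[\Phi\{\eta(Z)+\varepsilon\delta(Z)\}\mid Z\in C_g\big]=E\big[\Phi\{\eta(Z)\}\mid Z\in C_g\big]\quad\text{for all }g.
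$$

Because the strata have equal mass, the cut points are the marginal $K$-quantiles of this density. Appendix A contains the proof.

## 3 Theoretical Properties

We first give an explicit sufficient number of bins and then characterize median splits. General acyclic graphs and posterior consistency follow.

### 3.1 Identifiability when pathways do not rejoin

The aim is to find a stratum throughout which a parameter change favors one outcome over all others.

**Lemma 2 (A dominant function on one stratum).** *Let $\delta_0,\ldots,\delta_m$ be affine functions on $\mathbb R^p$. Every $(m+1)$-grid has a stratum $C$ and an index $j$ such that $\delta_j\ge\delta_i$ on $C$ for all $i$.*

*Proof.* Fix an axis $l$, with cut points $c_1<\cdots<c_m$. Let $b_j$ be the slope of $\delta_j$ along this axis, and order the slopes as $b_{\sigma(0)}\le\cdots\le b_{\sigma(m)}$. Define

$$
f_{\sigma(0),l}(x)=b_{\sigma(0)}x,\qquad
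f_{\sigma(i),l}(x)=f_{\sigma(i-1),l}(x)+(b_{\sigma(i)}-b_{\sigma(i-1)})(x-c_i).
$$

Then $f_{j,l}$ has slope $b_j$. With $c_0=-\infty$ and $c_{m+1}=\infty$, the function $f_{\sigma(i),l}$ is maximal among these functions between $c_i$ and $c_{i+1}$. Thus every index $j$ has a bin $I_{j,l}$ on which $f_{j,l}$ is maximal.

Each difference $a_j=\delta_j(z)-\sum_l f_{j,l}(z_l)$ is constant. Choose $j$ to maximize $a_j$, and take $C=\prod_l I_{j,l}$. ∎

Lemma 2 is a grid counterpart of the theorem of Akopyan and Karasev (2012, Corollary 3.3) on homothets inscribed in affine partitions. We combine it with a substitution property of competing exits, in the spirit of Berry et al. (2013).

**Theorem 1 (One cut point per exit).** *If pathways do not rejoin, then $m+1$ bins suffice for every $p\ge1$ and every schedule. The tables for the first interval already determine $\theta$.*

*Proof.* Let $\theta\ne\theta'$. In a topological ordering, take the first state $r$ whose exit coefficients differ. Let its exits lead to $s_1,\ldots,s_h$, where $h\le m$. Put $\delta_j=\eta'_{rs_j}-\eta_{rs_j}$ and $\delta_0=0$.

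For exit rates $q_1,\ldots,q_h$, write $\lambda=\sum_jq_j$ and $w_j=q_j/\lambda$. At time $u>0$ after entering $r$, the probabilities of remaining in $r$ and of having taken exit $j$ are

$$
F_0=e^{-v},\qquad F_j=w_j(1-e^{-v}),\qquad v=\lambda u.
$$

Differentiating along the log rates $\eta_{rs_j}+\varepsilon\delta_j$, $0\le\varepsilon\le1$, gives

$$
\begin{aligned}
\partial_\varepsilon F_0&=ve^{-v}\sum_{i\ge1} w_i(\delta_0-\delta_i),\\
\partial_\varepsilon F_j&=w_j\Big\{(1-e^{-v}-ve^{-v})\sum_{i\ge1} w_i(\delta_j-\delta_i)+ve^{-v}(\delta_j-\delta_0)\Big\}.
\end{aligned}
$$

Since $e^v>1+v$, each $\partial_\varepsilon F_j$, $0\le j\le h$, is a combination of the differences $\delta_j-\delta_i$, $i\ne j$, with strictly positive coefficients.

Lemma 2 provides a stratum $C$ and an index $j$ for which all these differences are nonnegative. At least one is a nonzero affine function, and so is positive almost everywhere on $C$. Hence, for almost every $z\in C$ and every $u>0$, $F_j$ is strictly larger under $\theta'$ than under $\theta$.

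Choose a state $o$ with $\nu_o>0$ from which $r$ is reachable, allowing $o=r$. Let $R_0=\{r\}$. For $j\ge1$, let $R_j$ consist of $s_j$ and its descendants. Because pathways do not rejoin, a subject starting at $o$ can enter such an $R_j$ only through $r\to s_j$. If $\tau$ is the entry time into $r$, then

$$
\Pr\{X(t_1)\in R_j\mid X(0)=o,Z=z\}=E\big[\mathbf 1\{\tau<t_1\}F_j(t_1-\tau)\mid X(0)=o,Z=z\big].
$$

By the choice of $r$, the conditional law of $\tau$ is the same under both parameters, and it gives positive probability to $\{\tau<t_1\}$. The average of the left side over $C$ is therefore strictly larger under $\theta'$. This average is determined by the first transition table, so $S^*(\theta)\ne S^*(\theta')$. ∎

### 3.2 Failure of median splits under competing exits

Suppose that a state $r$ has two exits, with rates $q_1$ and $q_2$, and set every other allowed rate to one. Let $\mathcal F$ be the linear span of the probabilities of the trajectories $(X(t_0),\ldots,X(t_T))$, viewed as functions of $(q_1,q_2)$. This space is finite-dimensional and contains the constants.

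**Lemma 3 (Form of panel probabilities).** *Fix $i\in\{1,2\}$, and put $\lambda=q_1+q_2$ and $w=q_i/\lambda$. Every $\Phi\in\mathcal F$ has the form*

$$
\Phi=A(\lambda)+wB(\lambda),
$$

*where $A$ and $B$ are entire, $B(0)=0$, and $B$ is bounded on $[0,\infty)$. The functions $B$ that arise form a finite-dimensional space $\mathcal B$.*

*Proof.* State $r$ is visited at most once. Represent its two exits by one exponential clock $U$ of rate $\lambda$, started on entry, and an independent mark $J$ with $\Pr(J=j)=q_j/\lambda$. The other clocks have laws free of $(q_1,q_2)$.

Now $\Phi$ is the expectation of a bounded function of the trajectory. Its conditional expectation $f_j(u)$ given $(U,J)=(u,j)$ is bounded and free of $(q_1,q_2)$. For $u>t_T$, it equals a constant $f_\infty$ that does not depend on $j$. Thus

$$
\Phi=f_\infty+\sum_{j=1}^2\frac{q_j}{\lambda}G_j(\lambda),\qquad
G_j(\lambda)=\int_0^{t_T}\lambda e^{-\lambda u}\{f_j(u)-f_\infty\}\,du .
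$$

Each $G_j$ is entire, vanishes at zero and is bounded on $[0,\infty)$. Take $A=f_\infty+G_{3-i}$ and $B=G_i-G_{3-i}$. The coefficient $B$ of $w$ is determined linearly by $\Phi$, so $\mathcal B$ is finite-dimensional. ∎

**Theorem 2 (Nonidentifiability from median splits).** *Suppose that $p\ge2$ and some state has at least two exits. For every finite schedule, there are a smooth positive covariate density with Gaussian tails and parameters $\theta\ne\theta'$ that give the same joint law of the median-split stratum and $(X(t_0),\ldots,X(t_T))$.*

*Proof.* Cut each axis at zero. Put $x=4-z_1-z_2$ and $y=z_1-z_2$, and define

$$
\xi_1=x-20,\qquad \xi_2=y-5,\qquad \delta_1=2x+3y,\qquad \delta_2=4x.
$$

Give the two exits log rates $\eta_j=L\xi_j$, and perturb them in the direction $(\delta_1,\delta_2)$. Only $(z_1,z_2)$ matters, so we work in its four quadrants. We prove the following claim.

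> For all sufficiently large $L$, if $\Phi\in\mathcal F$ satisfies $D\Phi\ge0$ on an open quadrant, then $\Phi$ is constant.

The theorem follows by applying Lemma 1 to a basis of a complement of the constants in $\mathcal F$.

*Step 1: segments in each quadrant.* Consider the segments below, where $0\le h\le1/10$. In each row, $i=3-j$. The coordinate $\xi_j$ has a constant value $\ell$ on the segment, which is oriented so that $\xi_i$ increases.

| Signs of $(z_1,z_2)$ | Segment | $j$ | $\ell$ | $\sigma$ | $\delta_i/\delta_j$ at the end |
|---|---|---|---|---|---|
| $(+,+)$ | $y=-1+h,\ -\tfrac12\le x\le2$ | 2 | $-6+h$ | $-1$ | $(1+3h)/8$ |
| $(-,+)$ | $y=-5+h,\ -\tfrac12\le x\le8$ | 2 | $-10+h$ | $-1$ | $(1+3h)/32$ |
| $(+,-)$ | $y=5+h,\ -\tfrac12\le x\le8$ | 2 | $h$ | $+1$ | $(31+3h)/32$ |
| $(-,-)$ | $x\ge72$ fixed, $-\tfrac34x\le y\le\tfrac34x$ | 1 | $x-20$ | $+1$ | $16/17$ |

Substitution, using $2z_1=4-x+y$ and $2z_2=4-x-y$, verifies four facts:

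1. Each segment lies inside its quadrant, at distance bounded away from zero from the boundary.
2. On each segment, $\xi_i\le\ell-1$.
3. The function $\delta_j$ passes from negative to positive, and $\delta_i$ has sign $\sigma$ at its zero.
4. The ratios in the last column lie in a compact subset of $(0,1)$.

*Step 2: a differential inequality.* Suppose that $D\Phi\ge0$ on the quadrant, and write $\Phi=A+wB$ with $w=q_i/\lambda$. Put $\bar\delta=w\delta_i+(1-w)\delta_j$. Since $D\lambda=\lambda\bar\delta$ and $Dw=w(\delta_i-\bar\delta)$,

$$
D\Phi=\bar\delta\,\lambda(A'+wB')+w(\delta_i-\bar\delta)B. \tag{1}
$$

Keeping $\xi_i$ fixed, move each point of a segment onto the curve $q_1+q_2=e^{L\ell}$. This changes $\xi_j$ by $L^{-1}\log\{1-e^{L(\xi_i-\ell)}\}=O(e^{-L})$. For large $L$, we obtain an arc in the same quadrant on which $\lambda=e^{L\ell}$ is constant and $w\le e^{-L}$.

On the arc, $\bar\delta-\delta_j=o(1)$ as $L\to\infty$, uniformly over the segments. In the last row this holds after division by $x$, which changes neither signs nor ratios. Hence $\bar\delta$ is negative at the initial point $z^-$ and positive at the final point $z^+$. It vanishes at an intermediate point, where $\delta_i$ has sign $\sigma$. At that point, (1) gives

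$$
\sigma B(\lambda)\ge0. \tag{2}
$$

Let $w^\pm$ and $\rho^\pm$ be the values of $w$ and $\delta_i/\bar\delta$ at $z^\pm$. Dividing (1) by $\bar\delta$ at the two ends gives

$$
\lambda A'+w^+\{\lambda B'-(1-\rho^+)B\}\ \ge\ 0\ \ge\ \lambda A'+w^-\{\lambda B'-(1-\rho^-)B\}. \tag{3}
$$

Subtraction eliminates $A'$ and yields

$$
\lambda B'(\lambda)\ge\kappa B(\lambda),\qquad
\kappa=\frac{w^+(1-\rho^+)-w^-(1-\rho^-)}{w^+-w^-}. \tag{4}
$$

Uniformly over the segments, $w^-/w^+\to0$, $\rho^-$ is bounded, and $\rho^+$ tends to the tabulated ratio. There is therefore a fixed $\gamma>0$ with $\gamma\le\kappa\le1-\gamma$ for all large $L$.

If $B\equiv0$, then (3) forces $A'=0$ on an interval, so $\Phi$ is constant. It remains to exclude $B\not\equiv0$ along any sequence $L\to\infty$.

*Step 3: the rows with $\sigma=+1$.* Here (2) and (4) give $B\ge0$ and $\lambda B'\ge\gamma B$. No nonzero member of $\mathcal B$ satisfies these inequalities on a half-line. By analyticity it would be positive somewhere on that half-line, and would then grow at least as fast as $\lambda^\gamma$, contrary to boundedness.

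In the last row the inequalities hold on $[e^{52L},\infty)$, so $B\equiv0$. In the third row they hold on $[1,e^{L/10}]$. If nonzero solutions existed for arbitrarily large $L$, we could normalize them in $\mathcal B$ and take a convergent subsequence. Its nonzero limit would satisfy the inequalities on $[1,\infty)$, a contradiction.

*Step 4: the rows with $\sigma=-1$.* Now (2) and (4) say that $-B(\lambda)/\lambda^{1-\gamma}$ is nonnegative and nonincreasing on an interval $[b_Le^{-L/10},b_L]$, where $b_L\to0$.

Choose a basis $\{B_a\}$ of $\mathcal B$ with distinct leading Taylor terms $\lambda^{n_a}$. Lemma 3 gives $n_a\ge1$. Then $b_L^{-n_a}B_a(b_Lt)\to t^{n_a}$ uniformly on $[0,1]$. Expand $-B(b_Lt)$ in this rescaled basis, and normalize the coefficient vector to length one. A subsequence converges to a nonzero polynomial $H$ with $H(0)=0$.

The function $H(t)/t^{1-\gamma}$ is nonnegative and nonincreasing on $(0,1]$, and tends to zero as $t\downarrow0$. It must vanish identically. This contradiction proves the claim. ∎

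If $m=1$, pathways cannot rejoin. Theorems 1 and 2 therefore give the following classification.

**Corollary 1 (Exact thresholds).** *Let $p\ge2$, and fix any schedule.*

1. *Median splits identify an acyclic model under every admissible covariate law if and only if every state has at most one exit.*
2. *If pathways do not rejoin and $m=2$, then $K^*=3$.*

**Remark 1.** The condition $p\ge2$ is needed. Among three affine functions on the line, two are extreme in value at the cut point and two are extreme in slope. One is extreme in both senses, so it is highest or lowest throughout one of the two bins. The proof of Theorem 1 works equally well with a lowest function. Thus a median split suffices when $p=1$, $m=2$ and pathways do not rejoin.

**Remark 2.** Panel observation is also needed. In a competing risks model followed continuously, the initial slopes of the cumulative incidence curves give $E\{q_j(Z)\mid Z\in C_g\}$. When finite, these identify each transition from median splits, by Lemma 2 with $m=1$. No finite schedule offers this guarantee for all covariate densities.

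### 3.3 General acyclic graphs

When pathways rejoin, the observed state may not reveal which exit was taken. A fixed grid size nevertheless suffices, without bounds on the coefficients or covariates.

**Theorem 3 (A finite grid suffices).** *For every acyclic graph and every $p$, there is a finite $K_0$ such that $K_0$ bins suffice for every schedule with $T\ge2$.*

*Proof.* Let $\theta\ne\theta'$, and consider the real analytic functions

$$
F_{rs}(z)=\pi_r(t_1;z,\theta)\{P_2(z;\theta)\}_{rs}-\pi_r(t_1;z,\theta')\{P_2(z;\theta')\}_{rs}.
$$

Suppose that all vanish identically. Summing over $s$ shows that the occupancies agree. They are positive, so the matrices $P_2$ agree. Acyclic generators have real eigenvalues and are recovered by the principal matrix logarithm. Hence $Q(z;\theta)=Q(z;\theta')$ for all $z$, a contradiction. Fix $F=F_{rs}\not\equiv0$. Its zero set $V$ is closed and Lebesgue null.

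Each entry of $e^{tQ}$ is a finite sum of products of rates and divided differences of $u\mapsto e^{tu}$ at diagonal entries of $Q$. Separating the finitely many patterns of equal diagonal entries shows that $F$ is definable in the real exponential field, jointly in $(z,\theta,\theta',\nu,t_1,t_2)$. This field is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Thus $V\cap H$ has at most $M$ components for every axis-parallel affine subspace $H$, where $M$ depends only on the graph and $p$.

We now use Vitushkin's counting argument (see Yomdin and Comte, 2004). Suppose that $V$ meets the interiors of all $(K-2)^p$ bounded strata. After a small translation of the grid, this remains true and no vertex lies in $V$.

For each closed bounded box, choose a face of least dimension that meets $V$, allowing the box itself. This face has positive dimension, and $V$ misses its relative boundary. Its relative interior therefore contains a component of $V\cap H$, where $H$ is its affine hull.

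There are $K^p-(K-1)^p\le pK^{p-1}$ possible hulls. Each is the hull of at most $M$ chosen faces, and each face belongs to at most $2^p$ boxes. Consequently,

$$
(K-2)^p\le2^p\,pM\,K^{p-1}.
$$

Choose $K_0$ so that this fails. Then $F$ has a constant nonzero sign on the interior of some stratum $C_g$, and $\widetilde p_{rs}^{(2,g)}(\theta)\ne\widetilde p_{rs}^{(2,g)}(\theta')$. ∎

The next result shows that $m+1$ in Theorem 1 cannot be replaced by a constant. It is proved in Appendix B.

**Theorem 4 (No universal number of bins).** *Let $K\ge2$. For the competing risks model with $m=400K^3$ causes, two covariates and one follow-up visit, there is a smooth positive covariate density under which $K$-quantile splits do not identify $\theta$.*

For these models, $(m/400)^{1/3}<K^*\le m+1$.

### 3.4 Summary posterior consistency

With continuous covariates, the counts need not be sufficient and the product-multinomial likelihood no longer applies. Injectivity is still enough, by the testing argument of Schwartz (1965).

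**Theorem 5 (Consistency and its failure).** *Let the prior $\Pi$ have compact support $\Theta$, and let $\mu$ be admissible. If $S^*$ is injective on $\Theta$, then for every true value $\theta_0\in\Theta$ and every $\varepsilon>0$,*

$$
\Pi(\|\theta-\theta_0\|\ge\varepsilon\mid S_N)\stackrel p\longrightarrow0 .
$$

*Under the densities of Theorems 2 and 4, no estimator or posterior approximation based on $S_N$ is consistent at both of the indistinguishable parameters.*

*Proof.* A subject's stratum and trajectory take finitely many values. Their probability function $p_\theta$ is continuous in $\theta$, and its support is free of $\theta$.

Let $A=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$. Compactness and injectivity give $a>0$ with $\|S^*(\theta)-S^*(\theta_0)\|\ge2a$ on $A$. Put $E_N=\{\|S_N-S^*(\theta_0)\|<a\}$. Then $\Pr_{\theta_0}(E_N)\to1$, while Hoeffding's inequality gives $\sup_{\theta\in A}\Pr_\theta(E_N)\le Ce^{-cN}$ for some $c,C>0$.

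Choose a neighborhood $U$ of $\theta_0$ on which $p_\theta\ge e^{-c/2}p_{\theta_0}$. Every value $s$ of the summary satisfies

$$
\int\Pr_\theta(S_N=s)\,d\Pi(\theta)\ge\Pi(U)e^{-cN/2}\Pr_{\theta_0}(S_N=s).
$$

Bayes' formula now gives

$$
E_{\theta_0}\{\Pi(A\mid S_N)\mathbf 1_{E_N}\}\le C\,\Pi(U)^{-1}e^{-cN/2}\longrightarrow0 .
$$

For the last assertion, $S_N$ has the same distribution under the two parameters for every $N$. ∎

As in Zhu and Zhang (2026, Theorem 3), Pinsker's inequality transfers consistency to any neural approximation whose Kullback–Leibler error at the observed summary tends to zero in probability.

## 4 Application

We apply the results to the graphs of Zhu and Zhang (2026) and two standard models. The table assumes two continuous covariates and their visit times $(0,0.5,1,1.5,2)$.

| Model | Transitions | Bins per covariate |
|---|---|---|
| Progressive chain | $1\to2\to\cdots\to S$ | $K^*=2$ |
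| Two competing risks | $1\to2,\ 1\to3$ | $K^*=3$ |
| Scenario B | $1\to2,\ 1\to3,\ 2\to3$ | $3\le K^*<\infty$ |
| Scenario C | $1\to2\to4,\ 1\to3\to4$ | $3\le K^*<\infty$ |
| Scenario B or C with the route recorded | Terminal state split by route | $K^*=3$ |

The identifiability lemma of AIM therefore does not extend to arbitrary continuous covariate laws in either scenario. Their transplant analysis is unaffected, because its covariate is binary.

The last row gives a remedy when the route to the terminal state can be ascertained. Recording the route turns either graph into a tree with $m=2$. Tertile counts then identify all coefficients and give a consistent summary posterior under every admissible covariate law.

## 5 Discussion

The resolution needed to identify covariate effects depends on how the transition graph branches. With a single exit, some orthant always converts a change in coefficients into an observable change of one sign. With two exits and two covariates, the changes can cancel in all four quadrants, for every trajectory at once. A third bin prevents this when pathways do not rejoin.

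The negative results are worst-case statements. The constructed densities depend on the schedule and may be highly uneven, and the slopes are large. We have not decided whether median splits identify Scenarios B and C for independent standard normal covariates, and our results do not contradict the reported simulations. We also treat cut points as fixed and exclude reversible transitions.

Two quantitative questions remain. Theorem 3 gives no explicit threshold for graphs whose pathways rejoin, including the illness–death model. For many competing risks, the worst-case order lies between $m^{1/3}$ and $m$, and we have not determined it.

## Appendix A. Proof of Lemma 1

Fix a stratum $C$. By compactness of the unit sphere, there are finitely many interior points $z_i$ such that every $c\ne0$ has $c^\top D\Phi(z_i)<0$ for some $i$. These vectors positively span $\mathbb R^n$.

Put $\Delta(z)=\Phi\{\eta(z)+\varepsilon\delta(z)\}-\Phi\{\eta(z)\}$. For small $\varepsilon>0$, the vectors $\Delta(z_i)$ also positively span, simultaneously for all strata. So do the vectors $v_i=\int\Delta\, b_i$, if $b_i$ is a smooth probability density supported sufficiently near $z_i$ inside $C$.

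Let $\phi$ be the standard normal density. Positive spanning gives $a_i,a_i'\ge0$ with

$$
\sum_ia_iv_i=-\int_C\Delta\,\phi,\qquad \sum_i(1+a_i')v_i=0 .
$$

For any $u_C\ge0$, adding $\sum_i\{a_i+u_C(1+a_i')\}b_i$ to $\phi$ makes the integral of $\Delta$ over $C$ vanish. Do this in every stratum, choose the $u_C$ to equalize the masses, and normalize. ∎

## Appendix B. Proof of Theorem 4

All subjects start in the single transient state. Shifting intercepts lets us take $t_1=1$. We verify the hypothesis of Lemma 1, first for the cause shares $w_j=q_j/\sum_iq_i$ and then for the outcome probabilities.

*Step 1: the perturbation.* Cut both axes at $1,\ldots,K-1$. Put $R=200K$, $h=\pi/R$ and $\varphi(z)=\arctan(z_1/K)$. In each stratum $g$, choose $z_g$ within $1/100$ of the corresponding point of $\{\tfrac12,\ldots,K-\tfrac12\}^2$, so that the angles $\varphi_g=\varphi(z_g)$ are distinct modulo $h$.

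Index the $2RK^2=m$ causes by pairs $(g,r)$, $0\le r<2R$. Within stratum $g$, call the causes $(g,r)$ *local* and the others *foreign*. As $r$ increases, let $\alpha_{g,r}-\varphi_g$ run through

$$
0,\ h,\ -h,\ 2h,\ -2h,\ \ldots,\ (R-1)h,\ -(R-1)h,\ Rh .
$$

Define the affine functions

$$
\delta_{g,r}(z)=\cos\alpha_{g,r}+\frac{z_1}{K}\sin\alpha_{g,r}=\frac{\cos(\varphi-\alpha_{g,r})}{\cos\varphi}.
$$

They have three properties.

(a) Each difference $\delta_{g,r+1}-\delta_{g,r}$ changes sign at $\varphi=\varphi_g$ or at $\varphi=\varphi_g+h/2$.

(b) Near $\varphi=\varphi_g\pm h$, every foreign $\delta_j$ lies strictly between the least and greatest local values. Indeed, at these two angles both $\varphi$ and $\varphi+\pi$ are local angles modulo $2\pi$, and neither is a foreign angle.

(c) At $\varphi=\varphi_g+2h$, the local values include both signs.

*Step 2: the shares.* Choose distinct $a_g\in(0,1)$ such that, for each $g$, the numbers $z_{g',1}+a_gz_{g',2}$ are distinct as $g'$ varies. Put $u_g(z)=z_2-z_{g,2}-a_g(z_1-z_{g,1})$. Let $I_g$ be the segment on which $u_g=0$ and $|\varphi-\varphi_g|\le2h$. Since $\partial\varphi/\partial z_1\ge1/(2K)$ on $[0,K]$, this segment lies within $1/10$ of $z_g$. Define

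$$
\xi_{g,r}(z)=2z_g^\top z-\|z_g\|^2+\kappa\{r\,u_g(z)-\zeta r^2/2\},\qquad
w_j=\frac{e^{L\xi_j}}{\sum_ie^{L\xi_i}} .
$$

Fix $\kappa>0$ small enough that, for $0\le\zeta\le1$, every local $\xi$ exceeds every foreign $\xi$ within distance $1/4$ of $z_g$. Along $I_g$, the slope of $\xi_{g',r}$ with respect to $z_1$ is

$$
2(z_{g',1}+a_gz_{g',2})+\kappa r(a_g-a_{g'}).
$$

After decreasing $\kappa$ if necessary, the foreign slopes are pairwise distinct and differ from the common local slope.

Fix $g$. At $\zeta=0$, the functions $\xi_j-\max_i\xi_i$, for foreign $j$, are thus affine on $I_g$ with distinct nonzero slopes. As in the proof of Lemma 2, adding constants lets us prescribe the breakpoints of their upper envelope with the zero function. Choose constants $\sigma_j$ so that the functions $\psi_j=\xi_j+\sigma_j-\max_i\xi_i$ satisfy:

- every $\psi_j$ is negative on the part of $I_g$ where $|\varphi-\varphi_g|\le3h/4$;
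- each $\psi_j$ is positive and strictly largest at some point $P_j\in I_g$ that satisfies (b) and has $\varphi<\varphi_g+2h$.

Fix $\zeta>0$ so small that these strict inequalities persist under vertical displacements of size at most $2R\zeta<1/10$. Such displacements leave $\varphi$ and all $\delta_j$ unchanged. At height $u_g=r\zeta$, the unique largest $\xi$ is $\xi_{g,r}$. At height $(r+\tfrac12)\zeta$, exactly $\xi_{g,r}$ and $\xi_{g,r+1}$ are largest.

*Step 3: positive spanning.* We have $Dw_j=w_j(\delta_j-\bar\delta)$, where $\bar\delta=\sum_iw_i\delta_i$. Form a vector in $\mathbb R^{m-1}$ with foreign coordinates $e^{L\sigma_j}Dw_j$ and local coordinates $Dw_{g,r}$, $r\ge1$. Write $e_j$ for the coordinate vectors, and set $e_{g,0}=0$. Note that $e^{L\sigma_j}w_j=\exp\{L\psi_j+O(1)\}$, and let $L\to\infty$.

Above $P_j$, at height $r\zeta$, we have $\bar\delta\to\delta_{g,r}$. Take $r$ with the least and then the greatest local $\delta$. By (b), coordinate $j$ dominates and has opposite signs at the two points. The normalized vectors tend to $\pm e_j$.

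At height $(r+\tfrac12)\zeta$, take points on either side of the sign change in (a), with $|\varphi-\varphi_g|\le3h/4$. The foreign coordinates tend to zero and the two leading shares tend to $1/2$. The vectors tend to positive multiples of $\pm(e_{g,r+1}-e_{g,r})$.

These limits consist of both signs of a basis. Positive spanning is unaffected by the rescalings used. We can therefore fix $L$ so large that, in every stratum $g$, the vectors $(Dw_j)_{j\ne(g,0)}$ at the selected points positively span $\mathbb R^{m-1}$. By (c), we can also select two extra points in the stratum, with $\varphi=\varphi_g+2h$, at which $\bar\delta$ has opposite signs.

*Step 4: the outcome probabilities.* Set $q_j=H\exp(L\xi_j-Mz_1)$, which leaves the shares unchanged. Write the total rate as $\lambda=H\lambda_0$. The extra points have larger $z_1$ than the other selected points in their stratum. For large fixed $M$, there is therefore a number $\tau_g$ with $\lambda_0<\tau_g$ at the extra points and $\lambda_0>\tau_g$ at the others.

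The outcome probabilities are $F_0=e^{-\lambda}$ and $F_j=w_j(1-e^{-\lambda})$. As $H\to\infty$, $DF_j\to Dw_j$ at every selected point, whereas

$$
e^{H\tau_g}DF_0=-H\lambda_0\,\bar\delta\,e^{H(\tau_g-\lambda_0)}
$$

tends to $\pm\infty$ at the two extra points and to zero at the others. For large $H$, the derivatives of $(F_0,(F_j)_{j\ne(g,0)})$ thus positively span $\mathbb R^m$ in every stratum. These coordinates are an invertible affine transform of the $m$ cause probabilities. Lemma 1, applied to those probabilities, completes the proof. ∎
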